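# A SHORT PROOF FOR PROPER LEARNING UNDER ENDOGENOUS SELECTION BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that sees outcomes only for the instances it accepts must train on a sample shaped by its own earlier decisions. Anonymous (2026) showed that Capped Exploration ERM (CEERM) learns any VC class from such feedback while always deploying a member of the class. We give a short proof of this theorem, for the same algorithm and the same parameters. It rests on one ghost-sample inequality, which we prove from scratch, and imports only Sauer's lemma. The realizable and agnostic rates follow from a single regret inequality. The argument has explicit constants and also yields both known guarantees for Positively biased ERM (PBERM), in slightly sharper form.

## 1 INTRODUCTION

When labels are revealed only after positive predictions, today's classifier selects tomorrow's training data. Anonymous (2026), henceforth the *source paper*, studies this problem over $T$ rounds with i.i.d. batches of size $n$. Its principal result (Theorem 3 there, refined in Theorems 5 and 6) concerns proper learning of a class $\mathcal H$ of VC dimension $d$. For fixed costs, CEERM has regret $O(n\beta_0)+\widetilde O(\sqrt{dnT})$ in the realizable setting and $O(n\beta_0)+\widetilde O(d^{1/3}(nT)^{2/3})$ in the agnostic setting. Here $\beta_0$ is the mass of the region where members of $\mathcal H$ disagree.

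The hard step is to control the adaptively selected sample uniformly over $\mathcal H$. The source paper first treats finite classes, using Freedman's inequality for the agnostic rate and Ville's inequality for the realizable rate. It then passes to VC classes with Haussler's covering bound and relative deviation bounds for $\mathcal H\Delta\mathcal H$. Further uniform convergence results handle the unlabeled sample and the hindsight comparator. This suggests a question:

*Can one elementary inequality do all of this work?*

It can, because the stream is i.i.d. even though the selection is adaptive. Pair each example with a ghost example and condition on all the pairs. The class then has few labelings, and the learner's past decisions say nothing about which member of the next pair is the real one.

**Main contributions.**

1. **One lemma for every estimation error.** Lemma 1 covers the selected labels, the unlabeled sample and the hindsight comparator, for finite and infinite classes alike. Its proof uses no covers, tail bounds or maximal inequalities. We take expectations round by round, so the source paper's uniformity over time is not needed.

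2. **One inequality for both rates.** Inequality (12) bounds the regret of CEERM in terms of its expected number $\Phi$ of false positives in the disagreement region. Bounding $\Phi$ by $nT\beta_0$ gives the agnostic rate. Bounding $c_{\rm fp}\Phi$ by the regret itself gives the realizable rate.

3. **Full strength.** Theorem 2 below implies Theorems 3, 5 and 6 of the source paper, including their dependence on the costs, on $\beta_0$ and on the cap. Theorem 1 below implies its Theorems 2 and 4 on PBERM. Its results on plain ERM and random exploration do not involve the hard step above, and we do not revisit them.

**Related work** The feedback model is a batched form of apple tasting (Helmbold et al., 2000). The algorithms and rates belong to the source paper, whose proof is the only earlier one we know. We keep its counting argument (8), its two-case approach to finite classes, and its rewriting of the loss, which it traces to Bechavod et al. (2019).

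The technique behind Lemma 1 is not new. Ghost samples go back to Vapnik and Chervonenkis (1971). For a fixed weight function, the lemma is a relative deviation bound in expectation. Its proof follows the offset arguments of Liang et al. (2015) and Zhivotovskiy and Hanneke (2018), in the paired form used by Steinke and Zakynthinou (2020). Portier (2026) derives i.i.d. tail bounds by a similar computation. Rakhlin et al. (2011) and Okoroafor et al. (2026) show that classical complexity measures still apply when i.i.d. instances meet adaptively chosen labels. Futami and Fujisawa (2026) develop paired-sample bounds for sequential problems, including active learning. Our contribution is to isolate a version whose error scales with the *selected* count, and to derive all the proper-learning upper bounds from it.

## 2 MODEL

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. In each round $t=0,1,\dots,T$, the learner deploys a classifier $h_t$ on $n$ fresh i.i.d. examples $(X_{t,i},Y_{t,i})\sim\mathcal D$. It sees every $X_{t,i}$, and it sees $Y_{t,i}$ exactly when $h_t(X_{t,i})=1$. The classifier $h_0$ is prescribed. For $t\ge1$, the learners studied here choose $h_t\in\mathcal H$ from the data of earlier rounds. Ties may be broken by any rule based on those data; if the rule is randomized, condition on its seed. We make the usual measurability assumptions.

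A false positive costs $c_{\rm fp}>0$ and a false negative costs $c_{\rm fn}>0$. Put $a=c_{\rm fn}$, $b=c_{\rm fn}+c_{\rm fp}$ and $c_{\max}=\max\{c_{\rm fp},c_{\rm fn}\}$. The loss is

$$\ell(h,x,y)=c_{\rm fp}\,h(x)(1-y)+c_{\rm fn}(1-h(x))\,y=ay-a\,h(x)+b\,h(x)(1-y).\tag{1}$$

Write $\ell_{\mathcal D}(h)$ for its mean, $L_t(h)$ for its sum over batch $t$, and $L_*=\inf_{h\in\mathcal H}\ell_{\mathcal D}(h)$. The initialization-adjusted regret and its population version are

$$\mathcal R_T=\sum_{t=1}^T L_t(h_t)-\min_{h\in\mathcal H}\sum_{t=1}^T L_t(h),\qquad \mathcal R_T^{\rm off}=n\sum_{t=1}^T\big(\mathbb E\,\ell_{\mathcal D}(h_t)-L_*\big).$$

This is the indexing of the source paper's appendix. Its main text counts the initial round among the $T$ rounds, which only replaces $T$ by $T-1$.

Since $h_t$ is independent of batch $t$, we have $\mathbb E L_t(h_t)=n\,\mathbb E\,\ell_{\mathcal D}(h_t)$. The setting is *realizable* if $Y=h^*(X)$ almost surely for some $h^*\in\mathcal H$. In that case both comparators have zero loss, so $\mathbb E\mathcal R_T=\mathcal R_T^{\rm off}$.

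Let $B$ be the set of points at which some two members of $\mathcal H$ differ, and let $\beta_0=\Pr[X\in B]$. With $N=nT$ and $\bar d=\min\{\mathrm{VCdim}(\mathcal H),N\}$, set

$$Q=\min\big\{\log(2|\mathcal H|),\ 1+\bar d\log(eN/\bar d)\big\},$$

reading $\bar d\log(eN/\bar d)$ as $0$ when $\bar d=0$.

## 3 ALGORITHMS

We recall the two algorithms of the source paper and state what we prove about them. Let $\mathcal U_t$ be the multiset of the $nt$ instances from rounds $0,\dots,t-1$.

**Positively biased ERM (PBERM)** Among the hypotheses that agree with every label seen so far, PBERM deploys one that maximizes $\sum_{x\in\mathcal U_t}h(x)$.

**Theorem 1** (PBERM). *In the realizable setting, PBERM satisfies*

$$\mathbb E\mathcal R_T\le b\big(2n\beta_0+15\sqrt{\beta_0NQ}\big).$$

*If $\mathcal H$ is finite, it also satisfies $\mathbb E\mathcal R_T\le c_{\max}(5+n\beta_0)(|\mathcal H|-1)$.*

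Note that $b\le2c_{\max}$. The source paper states these bounds with $\sqrt{NQ}$ in place of $\sqrt{\beta_0NQ}$ and with $21+3n\beta_0$ in place of $5+n\beta_0$.

**Capped Exploration ERM (CEERM)** Fix an integer cap $r\ge1$ and let $C_t(x)=\sum_{j=1}^{t-1}h_j(x)$. Let $\mathcal N_t$ be the multiset of instances $X_{j,i}$ with $1\le j<t$ such that $h_j(X_{j,i})=1$, $Y_{j,i}=0$ and $C_j(X_{j,i})<r$. Thus a false positive at $x$ is recorded only in the first $r$ rounds after initialization whose classifier accepts $x$. CEERM deploys

$$h_t\in\arg\min_{h\in\mathcal H}\Big\{\frac b{nr}\sum_{x\in\mathcal N_t}h(x)-\frac a{nt}\sum_{x\in\mathcal U_t}h(x)\Big\}.\tag{2}$$

**Theorem 2** (CEERM).

*(i) In the realizable setting, for every cap $r$,*

$$\mathbb E\mathcal R_T\le bn\beta_0(r+1)+\frac{8b^2TQ}{c_{\rm fp}\,r}+12a\sqrt{\beta_0NQ}.\tag{3}$$

*For $r=\min\{T,\lceil\rho\rceil\}$ with $\rho=\sqrt{bTQ/(c_{\rm fp}n)}$,*

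$$\mathbb E\mathcal R_T\le b\Big(2n\beta_0+21\sqrt{bNQ/c_{\rm fp}}\Big).$$

*(ii) For every distribution and every cap $r$,*

$$\mathcal R_T^{\rm off}\le\frac b2n\beta_0(r+1)+3bT\sqrt{\frac{n\beta_0Q}{r}}+6a\sqrt{\beta_0NQ},\tag{4}$$

$$\mathbb E\mathcal R_T\le\mathcal R_T^{\rm off}+3b\sqrt{\beta_0NQ}.\tag{5}$$

*For $r=\min\{T,\lceil\rho\rceil\}$ with $\rho=(T^2Q/n)^{1/3}$,*

$$\mathbb E\mathcal R_T\le b\big(n\beta_0+13N^{2/3}Q^{1/3}\big).$$

Both choices of cap are those of the source paper. Complete proofs are in Appendix A.

## 4 CONCLUSION

The guarantees for proper exploration come from two facts. Each point is accepted at most $r$ times before it reaches the cap, and adaptive selection from an i.i.d. stream preserves the ghost-sample argument. The realizable and agnostic rates differ in how one bounds the number of false positives.

## A PROOFS

We first state the key lemma. Its proof is in Section A.3.

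**Lemma 1** (Adaptively selected counts). *Let $Z_k=(X_k,Y_k)$, $k=1,\dots,m$, be i.i.d. from $\mathcal D$, where $m\le N$. For each $k$, let the function $w_k:\mathcal X\times\{0,1\}\to\{0,1\}$ be determined by $Z_1,\dots,Z_{k-1}$. Let $\hat h\in\mathcal H$ be determined by the whole sample. With $Z=(X,Y)\sim\mathcal D$ independent of the sample, define the numbers*

$$K=\mathbb E\sum_{k=1}^m w_k(Z_k)\hat h(X_k),\qquad \Lambda=\mathbb E\sum_{k=1}^m w_k(Z)\hat h(X).$$

*Then $\Lambda-K\le\sqrt{8Q\Lambda}$ and $K-\Lambda\le\sqrt{8QK}$.*

We now derive three estimates, (9)–(11), that hold for both learners and every integer $r\ge1$. Let $\mathbb E_Z$ integrate a fresh example with the history held fixed, and put

$$p(h)=\mathbb E_Z[\mathbb 1_B(X)h(X)],\qquad F(h)=\mathbb E_Z[\mathbb 1_B(X)h(X)(1-Y)].$$

All hypotheses agree outside $B$, so (1) gives

$$\ell_{\mathcal D}(h)=bF(h)-ap(h)+\text{const}\qquad(h\in\mathcal H).\tag{6}$$

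Let $s_0=0$ and $s_j(x,y)=\mathbb 1_B(x)(1-y)h_j(x)\mathbb 1\{C_j(x)<r\}$ for $j\ge1$. The function $s_j$ is determined before batch $j$ is drawn. Summing over $0\le j<t$ and $1\le i\le n$, define

$$\hat p_t(h)=\frac1{nt}\sum_{j,i}\mathbb 1_B(X_{j,i})h(X_{j,i}),\qquad \hat F_t(h)=\frac1{nr}\sum_{j,i}s_j(X_{j,i},Y_{j,i})h(X_{j,i}).$$

*Counting.* Along the rounds $t\ge1$ with $h_t(x)=1$, the counter $C_t(x)$ takes the values $0,1,2,\dots$ in turn. Therefore

$$F_t(h):=\frac1r\sum_{j<t}\mathbb E_Z[s_j(Z)h(X)]=\mathbb E_Z\Big[\mathbb 1_B(X)h(X)(1-Y)\min\Big\{\frac{C_t(X)}r,1\Big\}\Big]\le F(h),\tag{7}$$

and, for the same reason,

$$\sum_{t=1}^T\big(F(h_t)-F_t(h_t)\big)\le\beta_0\sum_{k=0}^{r-1}\Big(1-\frac kr\Big)=\frac{\beta_0(r+1)}2.\tag{8}$$

*Labeled data.* Apply Lemma 1 to batches $0,\dots,t-1$, with $\hat h=h_t$ and weight $s_j$ for every example of batch $j$. Then $K=nr\,\mathbb E\hat F_t(h_t)$ and $\Lambda=nr\,\mathbb EF_t(h_t)$, so by (7),

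$$n\,\mathbb E[F_t(h_t)-\hat F_t(h_t)]\le\sqrt{8Qn\,\mathbb EF(h_t)/r}.$$

Sum over $t$ using Cauchy–Schwarz and add $n$ times (8). With $\Phi:=n\sum_{t=1}^T\mathbb EF(h_t)$, this gives

$$n\sum_{t=1}^T\mathbb E[F(h_t)-\hat F_t(h_t)]\le\frac{n\beta_0(r+1)}2+\sqrt{\frac{8TQ\Phi}r}.\tag{9}$$

*Unlabeled data.* Apply Lemma 1 in the same way with weight $\mathbb 1_B$. Now $K=nt\,\mathbb E\hat p_t(h_t)\le nt\beta_0$ and $\Lambda=nt\,\mathbb Ep(h_t)$, so

$$n\sum_{t=1}^T\mathbb E[\hat p_t(h_t)-p(h_t)]\le\sum_{t=1}^T\sqrt{\frac{8Qn\beta_0}t}\le6\sqrt{\beta_0NQ}.\tag{10}$$

*A fixed comparator.* Batch $j$ is independent of $s_j$. Hence, for a nonrandom $g\in\mathcal H$,

$$\mathbb E\hat p_t(g)=p(g),\qquad\mathbb E\hat F_t(g)=\mathbb EF_t(g)\le F(g).\tag{11}$$

### A.1 PBERM

*Proof of Theorem 1.* If $\beta_0=0$ the regret is zero, so assume $\beta_0>0$. PBERM rejects every observed negative, so $\hat F_t(h_t)=0$ for any $r$. The square root in (9) is at most $\Phi/2+4TQ/r$. Taking $r=\lceil\sqrt{TQ/(n\beta_0)}\rceil$, we get

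$$\Phi\le n\beta_0(r+1)+8TQ/r\le2n\beta_0+9\sqrt{\beta_0NQ}.$$

Since $h^*$ is always consistent, $\mathbb E\hat p_t(h_t)\ge\mathbb E\hat p_t(h^*)=p(h^*)$. Also $F(h^*)=0$. By (6) and (10),

$$\mathcal R_T^{\rm off}=b\Phi+an\sum_{t=1}^T\mathbb E[p(h^*)-p(h_t)]\le b\Phi+6a\sqrt{\beta_0NQ},$$

which proves the first bound.

For the second, fix $h\in\mathcal H$ with $\delta:=\Pr[h(X)\ne h^*(X)]>0$, and let $M$ count the rounds $1\le t\le T$ with $h_t=h$.

- Suppose $F(h)\ge\delta/5$. A single false positive eliminates $h$ for good, and each deployment uses a fresh batch. So $\Pr[M>k]\le(1-F(h))^{nk}\le e^{-kn\delta/5}$.
- Suppose $F(h)<\delta/5$. Then $\mathbb E\,2^{h(X)-h^*(X)}=1+F(h)-(\delta-F(h))/2\le1-\delta/5$. Choosing $h_t=h$ requires $\prod_{x\in\mathcal U_t}2^{h(x)-h^*(x)}\ge1$, so Markov's inequality gives $\Pr[h_t=h]\le e^{-tn\delta/5}$.

In both cases $\mathbb EM\le\sum_{k\ge0}e^{-kn\delta/5}\le1+5/(n\delta)$. Since $\delta\le\beta_0$, the hypothesis $h$ contributes at most $c_{\max}n\delta\,\mathbb EM\le c_{\max}(n\beta_0+5)$ to $\mathcal R_T^{\rm off}$. At most $|\mathcal H|-1$ hypotheses have $\delta>0$, and the others contribute nothing. □

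### A.2 Capped Exploration ERM

*Proof of Theorem 2.* Instances outside $B$ add the same amount to the objective (2) for every $h$, so $h_t$ minimizes $b\hat F_t-a\hat p_t$. Compare $h_t$ with a fixed $g\in\mathcal H$ and take expectations. By (11),

$$\mathbb E[b\hat F_t(h_t)-a\hat p_t(h_t)]\le bF(g)-ap(g).$$

By (6), this says

$$\mathbb E\,\ell_{\mathcal D}(h_t)-\ell_{\mathcal D}(g)\le b\,\mathbb E[F(h_t)-\hat F_t(h_t)]+a\,\mathbb E[\hat p_t(h_t)-p(h_t)].$$

Take the supremum over $g$, multiply by $n$, and sum over $t$ using (9) and (10):

$$\boxed{\ \mathcal R_T^{\rm off}\le\frac b2n\beta_0(r+1)+b\sqrt{\frac{8TQ\Phi}r}+6a\sqrt{\beta_0NQ}.\ }\tag{12}$$

*The two settings.* We always have $\Phi\le N\beta_0$, which gives (4). In the realizable setting, $L_*=0$ and $c_{\rm fp}F(h)\le\ell_{\mathcal D}(h)$, so $\Phi\le\mathcal R_T^{\rm off}/c_{\rm fp}$. The middle term of (12) is then at most $\mathcal R_T^{\rm off}/2+4b^2TQ/(c_{\rm fp}r)$, and rearranging gives (3).

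*The hindsight comparator.* Let $\hat h$ minimize $\sum_{t=1}^TL_t$ over $\mathcal H$. Up to a term not involving $h$, the loss (1) equals $c_{\rm fp}\mathbb 1_B(x)(1-y)h(x)-c_{\rm fn}\mathbb 1_B(x)y\,h(x)$. Apply Lemma 1 to batches $1,\dots,T$, once with weight $\mathbb 1_B(x)(1-y)$ and once with weight $\mathbb 1_B(x)y$. Each time $K,\Lambda\le N\beta_0$, so

$$N\,\mathbb E\,\ell_{\mathcal D}(\hat h)-\mathbb E\sum_{t=1}^TL_t(\hat h)\le(c_{\rm fp}+c_{\rm fn})\sqrt{8\beta_0NQ}.$$

Since $\ell_{\mathcal D}(\hat h)\ge L_*$, this proves (5).

*The choice of cap.* The two tuned bounds read $b(2n\beta_0+21n\rho)$ and $b(n\beta_0+13n\rho)$. If $\rho>T$, both follow from $\mathcal R_T\le bN$. Otherwise $\rho\le r\le\rho+1$.

- In (i), $n\rho\ge\sqrt{NQ}$. The three terms of (3) are at most $b(2n\beta_0+n\rho)$, $8bn\rho$ and $12bn\rho$.
- In (ii), $\rho\le T$ means $Q\le N$, so again $n\rho\ge\sqrt{NQ}$. The three terms of (4) are at most $b(n\beta_0+n\rho/2)$, $3bn\rho$ and $6bn\rho$, and (5) adds at most $3bn\rho$. □

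### A.3 Proof of the Key Lemma

*Proof of Lemma 1.* Draw $2m$ i.i.d. examples from $\mathcal D$, arranged in $m$ pairs. Let an independent fair coin decide which member of the $k$th pair is $Z_k$, and call the other member $Z_k'=(X_k',Y_k')$. The examples $Z'_k$ have law $\mathcal D$ and are independent of $Z_1,\dots,Z_m$, hence of the weights and of $\hat h$. For $h\in\mathcal H$ and a fixed real $\lambda$, put

$$u_k=w_k(Z_k)h(X_k),\qquad v_k=w_k(Z'_k)h(X'_k),\qquad S(h)=\sum_{k=1}^m\Big[\lambda(u_k-v_k)-\frac{\lambda^2}2(u_k+v_k)\Big].$$

Condition on all the pairs and fix $h$. The first $k-1$ coins determine $w_k$ and the first $k-1$ summands. The $k$th coin then only decides whether the values $u_k$ and $v_k$ are swapped. Averaged over that coin, the exponential of the $k$th summand is

$$\cosh\big(\lambda(u_k-v_k)\big)\,e^{-\lambda^2(u_k+v_k)/2}\le1,$$

because $\cosh z\le e^{z^2/2}$ and $(u-v)^2\le u+v$ for $u,v\in\{0,1\}$. Averaging over the coins from last to first gives $\mathbb E[e^{S(h)}\mid\text{pairs}]\le1$.

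The weights do not depend on the argument $h$ of $S$. So $S(h)$ depends on $h$ only through its labeling of the $2m$ instances in the pairs. The set of these labelings does not depend on the coins, and by Lemma 2 it has at most $e^{2Q}$ elements. Bounding $e^{S(\hat h)}$ by the sum over all of them gives $\mathbb Ee^{S(\hat h)}\le e^{2Q}$. By Jensen's inequality,

$$\lambda(K-\Lambda)-\frac{\lambda^2}2(K+\Lambda)=\mathbb ES(\hat h)\le2Q.$$

If $K+\Lambda=0$ there is nothing to prove. Otherwise, taking $\lambda=(K-\Lambda)/(K+\Lambda)$ yields

$$(K-\Lambda)^2\le4Q(K+\Lambda)\le8Q\max\{K,\Lambda\},$$

which gives both claims. □

## B BACKGROUND TECHNICAL LEMMA

The only imported result is the following counting bound.

**Lemma 2** (Sauer's lemma; see Shalev-Shwartz and Ben-David, 2014, Lemma 6.10). *A class of VC dimension $d$ has at most $\sum_{i\le d}\binom Ni$ labelings of any $N$ points, and this sum is at most $(eN/d)^d$ when $1\le d\le N$. Consequently, $\mathcal H$ has at most $e^{2Q}$ labelings of any list of at most $2N$ points.*

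For the consequence, note that the number of labelings of $N$ points is also at most $\min\{|\mathcal H|,2^N\}$, and equals $1$ when $d=0$. It is therefore at most $e^Q$ in every case. A labeling of $2N$ points is determined by its restrictions to two lists of $N$ points.
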